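# Limits of Chain of Thought: Function Composition through the Lens of Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence models answer multi-hop questions by writing down one hop at a time. Could a cleverer chain of thought (CoT) avoid this work? Known lower bounds address a few particular questions. We treat every question about a long composition of bijections. Our main result is a lifting theorem. Suppose two players alternately hold $2r$ permutations of $m$ points, with $r$ at least a fixed polynomial in $m$. Then every randomized protocol with $C$ bits can be simulated by an algorithm that merely carries $O(C/r+1)$ bits of labels through the chain. The converse also holds. This characterizes the communication complexity of all decision, promise and search problems about the composition, with no limit on interaction. For State Space Models (SSMs) of any depth, it turns query lower bounds for a single permutation into lower bounds on CoT steps times state size. In particular, iterated function composition on $n$ points requires this product to be $\Omega(n\log n)$. This is optimal and squares the bound of Zubić et al. (2025).

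## 1 Introduction

Many reasoning tasks ask a model to combine a long series of relations. Language models are unreliable on such tasks (Dziri et al., 2023), and the usual remedy is to let them write intermediate results (Wei et al., 2022). This raises the question of how much intermediate work is unavoidable.

Peng et al. (2024) studied this question for one-layer Transformers, and Zubić et al. (2025) for one-layer SSMs. The latter show that an SSM with dimension $d$ and precision $p$ needs $\Omega(\sqrt{n\log n}/(dp))$ CoT steps to iterate a function on $n$ points, even if it rereads the prompt at every step. Both papers convert the model into a communication protocol and then invoke a bound for one problem, pointer chasing.

A composition can be asked many other things. Does it have a fixed point? Does it equal a claimed answer? What are its cycles? For some such question, a model might hash or combine the tables algebraically and never follow the hops. We show that for long chains of bijections this does not happen. We make two contributions.

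1. We determine the randomized communication complexity of **every** task about a long composition of permutations, up to a constant factor, a constant number of bits per permutation, and an arbitrarily small change in error (Theorem 1). An optimal protocol labels the points and carries the labels through the chain one permutation at a time.
2. We derive CoT lower bounds for SSMs of any depth. Following individual pointers is optimal up to a logarithmic factor for every task, and up to a constant factor for functions that need at most $m^{0.99}$ pointers (Theorem 2). For iterated function composition we obtain the optimal bound $\Omega(n\log n)$ on steps times state size (Theorem 3).

The main idea is to cut the chain at two random places. At a random cut, a short transcript is almost unaffected by inserting any element of a large subgroup. This can fail at the moment when the protocol is working on that cut. That moment is unrelated to the second cut, however, so each cut can be used to simulate the protocol while the other is disturbed.

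## 2 Applicability to Other Deep Learning Models

Our lower bounds use one property of SSMs: in each CoT step, a bounded number of bits crosses the middle of the prompt. They therefore hold for selective SSMs, linear attention and nonlinear recurrent networks, with any number of layers and any rounding rule. The reduction of Peng et al. (2024) extends them to one-layer Transformers. They do not cover several layers of full attention.

## 3 Background

We write $[m]=\{1,\dots,m\}$ and let $G$ be the group of permutations of $[m]$. Products are read from left to right, so $gh$ applies $g$ first. We use $\log$ for the binary logarithm and $\mathrm{TV}$ for total variation distance.

**Definition 1 (SSM with CoT).** An SSM layer updates a state by $\boldsymbol h_t=\boldsymbol A(\boldsymbol x_t)\boldsymbol h_{t-1}+\boldsymbol B(\boldsymbol x_t)\boldsymbol x_t$ and outputs a function of $(\boldsymbol h_t,\boldsymbol x_t)$. The model stacks $L$ layers, each storing $d$ numbers of $p$ bits. In each of $R$ CoT steps it reads its earlier thoughts, then the whole prompt, and emits or samples a new thought. The last thought is the answer.

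This is the CoT model of Zubić et al. (2025), extended to $L$ layers.

For a partition $\mathcal P$ of $[m]$, the *label group* $\mathrm{Alt}(\mathcal P)$ consists of the permutations that preserve every class and are even on each. Think of the classes as labels. The coset $\mathrm{Alt}(\mathcal P)\pi$ records where $\pi$ carries each label, together with one parity bit per label. The coset $\pi\,\mathrm{Alt}(\mathcal P)$ records the same for $\pi^{-1}$.

**Definition 2 (Label algorithm).** A label algorithm for an unknown $\pi\in G$ maintains two groups $H,H'$, initially equal to $G$. A forward query replaces $H$ by a label group contained in it and returns $H\pi$. A backward query does the same to $H'$ and returns $\pi H'$. Queries may be adaptive and randomized. The *cost* is the largest possible final value of $\log[G:H]+\log[G:H']$.

We use two standard facts.

**Fact 1.** *A set $\Sigma$ of 3-cycles generates $\mathrm{Alt}(\mathcal P)$, where $\mathcal P$ is the partition into connected components of their supports. Every element of this group is a product of at most $m^4$ elements of $\Sigma$ and their inverses.*

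Indeed, the alternating groups of two overlapping sets of size at least three generate the alternating group of the union. This group is transitive on 3-element subsets. So every 3-cycle in it is conjugate to a generator or its inverse by a word of length less than $\binom m3$. Every element is a product of at most $m$ such 3-cycles.

**Fact 2.** *There is an absolute constant $\zeta$ such that, for every $\Omega\subseteq G$, the commutator of two independent uniform elements lies in $\Omega$ with probability at most $\sqrt{\zeta|\Omega|/m!}$.*

By Frobenius's formula, the squared probabilities of the commutator sum to $\frac1{m!}\sum_\chi\chi(1)^{-2}$, where $\chi$ ranges over the irreducible characters. The character sum is $2+O(m^{-2})$ (Liebeck and Shalev, 2004). Cauchy–Schwarz gives the claim.

## 4 Long Compositions Admit No Shortcuts

Suppose $m$ guests change seats many times, and two secretaries take turns recording the changes. A prompt contains the first secretary's notes, then the second's, and then a question such as *'where does the first guest end up?'* or *'is anyone back in their own seat?'*

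Formally, the prompt lists the tables of $X=(x_1,\dots,x_r)\in G^r$, then those of $Y=(y_1,\dots,y_r)\in G^r$, and then a fixed question token. The question concerns
$$\pi=x_1y_1x_2y_2\cdots x_ry_r .$$
A *task* $F$ assigns to each $\pi$ a nonempty set of acceptable answers. This includes functions, promise problems and search problems.

Let $\mathsf Q_\rho(F)$ be the least cost of a label algorithm that solves $F$ with error at most $\rho$ on every $\pi$. Let $\mathsf C_\rho(F,r)$ be the least number of bits in a public-coin protocol with error at most $\rho$ on every input, where Alice holds $X$ and Bob holds $Y$. The number of rounds is unrestricted, and the transcript and coins determine the answer.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that, for all $m\ge3$, all even $r\ge m^{250}$, all tasks $F$ and all $\rho\ge0$,*
$$\mathsf C_\rho(F,r)\le 4r\,\mathsf Q_\rho(F)
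\qquad\text{and}\qquad
\mathsf Q_{\rho+\varepsilon}(F)\le c_\varepsilon\Big(\frac{\mathsf C_\rho(F,r)}{r}+1\Big).$$
*Moreover, an SSM that solves $F$ with error $\rho$ in $R$ CoT steps satisfies $2RLdp\ge\mathsf C_\rho(F,r)$.*

The substance is the second inequality. We prove it by building a label algorithm that, for every $\pi$, approximately samples the transcript of a protocol on a random input with product $\pi$. We first define the groups it queries and prove three lemmas.

### 4.1 Two Random Cuts

Fix a deterministic protocol with $C$ bits. We may assume that $C\le rm^2$ and that $m$ is large in terms of $\varepsilon$, since otherwise the algorithm can afford to learn $\pi$.

Split the transcript into $N=m^{50}$ phases of $\ell=\lceil C/N\rceil$ bits, padding with zeros. Let $M_t$ be the transcript after $t$ phases. The inputs consistent with $M_t$ form a rectangle $\mathcal A_t\times\mathcal B_t$.

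**The real experiment.** Fix $\pi$ and draw $(X,Y)$ uniformly among inputs with product $\pi$. Each of $X$ and $Y$ alone is uniform on $G^r$. Put $s=r/2$, and independently draw uniform $i\in\{1,\dots,s\}$ and $j\in\{s+1,\dots,r\}$. Write $\pi=g_0g_1g_2g_3$, where
$$g_1=x_iy_i\cdots x_sy_s,\qquad g_2=x_{s+1}y_{s+1}\cdots x_jy_j,$$
and $g_0,g_3$ are the remaining prefix and suffix products.

The initial *view* $V_0$ consists of $i$, $j$ and all inputs except the *hidden* ones, $x_i,\dots,x_s$ and $y_{s+1},\dots,y_j$. Its law does not depend on $\pi$, and it determines $g_0$ and $g_3$. Given $V_0$, the pair $(g_1,g_2)$ is a uniform factorization of $\hat\pi=g_0^{-1}\pi g_3^{-1}$. Let $V_t=(V_0,M_t)$.

Let $a_t(g)$ be the probability that Alice's input lies in $\mathcal A_t$ when her hidden permutations are redrawn uniformly subject to $g_1=g$. Define $b_t(g)$ likewise for Bob and $g_2$. Both functions are determined by $V_t$, and
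$$\Pr[V_t,g_1,g_2]=\frac{\Pr[V_0]}{m!}\,a_t(g_1)\,b_t(g_2)\qquad\text{when }g_1g_2=\hat\pi. \tag{1}$$

**The group at the left cut.** Let $W_t=(M_t,i,X_{<i},X_{>s},y_{i+1},\dots,y_s)$. It determines two distributions:

- $\alpha_t$ is the law of coordinate $i$ of a uniform member of $\mathcal A_t$ that agrees with $X_{<i}$ and $X_{>s}$;
- $\beta_t$ is the law of coordinate $i$ of a uniform member of $\mathcal B_t$ that agrees with $y_{i+1},\dots,y_s$.

Put $\gamma_t=\alpha_t\times\beta_t$. For $E\subseteq G\times G$ and $y\in G$, define
$$\Omega(E,y)=\big\{(xy)(xy')^{-1}(x'y')(x'y)^{-1}:\ (x,y),(x,y'),(x',y'),(x',y)\in E\big\}.$$
Exchanging $x$ and $x'$ shows that this set is closed under inverses. Let $\Sigma(E,y)$ be the set of 3-cycles that are products of at most $m^4$ of its elements, and let
$$\phi_E(x,y)=|\Sigma(E,y)|+m^4\cdot\mathbf 1[(x,y)\notin E].$$

Start from $E_{-1}=G\times G$. For $t=0,\dots,N$, let $E_t$ minimize $\mathbb E_{\gamma_t}\phi_E$ over $E\subseteq E_{t-1}$, breaking ties by a fixed rule. Then $E_t$ is determined by $W_t$. Comparing $E_t$ with $E_t\setminus Z$ gives, for every $Z\subseteq G\times G$,
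$$\Pr_{y\sim\beta_t}\big[\Sigma(E_t\setminus Z,y)\ne\Sigma(E_t,y)\big]\le m^4\,\gamma_t(Z). \tag{2}$$
Let $H_t$ be the group generated by $\Sigma(E_t,y_i)$. These are label groups, and they decrease with $t$.

**The group at the right cut.** Replacing each $(x_e,y_e)$ by $(y_{r+1-e}^{-1},x_{r+1-e}^{-1})$ inverts the product and exchanges the players. With $r+1-j$ in place of $i$, it puts $g_2^{-1}$ in the role of $g_1$. Let $H'_t$ be the group that the construction above gives in this mirror image.

Both $H_t$ and $H_t'$ are determined by $V_t$, without knowledge of $\pi$. For a given input, **$H_t$ does not depend on $j$, and $H_t'$ does not depend on $i$.**

### 4.2 The Transcript Ignores the Group at a Cut

For $u,v>0$ let $\Delta(u,v)=\min(1,|\ln(u/v)|)$, and let $\Delta(u,v)=1$ if $uv=0$. This satisfies the triangle inequality.

**Lemma 1.** *In the real experiment:*

*(a) For each fixed $t$, the law of $(x_i,y_i)$ given $W_t$ has expected total variation distance $O(m/\sqrt r)$ from $\gamma_t$.*

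*(b) Let $\sigma\in\{0,1\}$. Let a time $T\in\{0,\dots,N-\sigma\}$ and a label group $K'$ be arbitrary functions of $(X,Y)$. For $k$ uniform in $g_1^{-1}H_Tg_1\cap K'$,*
$$\mathbb E\,\Delta\big(a_{T+\sigma}(g_1k),\,a_{T+\sigma}(g_1)\big)=O\Big(m^8\Big(\frac{\sigma\ell+m^2}{r}\Big)^{1/4}\Big).$$

*Proof.* **Step 1: conditioning.** Condition on $(T,M_{T+\sigma},K')$. For (a), take $\sigma=0$, $T=t$ and $K'$ constant. The input becomes uniform on a set $\mathcal S\subseteq\mathcal A_{T+\sigma}\times\mathcal B_{T+\sigma}$, and $i$ remains uniform and independent of it. Put
$$\kappa=\ln\frac{|\mathcal A_T||\mathcal B_T|}{|\mathcal S|},\qquad\delta=\sqrt{\frac{\kappa+\ln m!}{s}} .$$
The set $\mathcal S$ has probability $|\mathcal S|/(m!)^{2r-1}$. The rectangles at each time partition $G^{2r}$, and there are at most $m^m$ label groups. Summing over the possible sets $\mathcal S$ gives
$$\mathbb E\,e^\kappa\le m!\,(N+1)\,2^{\sigma\ell}\,m^m,$$
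so $\mathbb E\kappa=O(\sigma\ell+m^2)$. By Jensen's inequality it suffices to prove the conditional bounds $2\delta$ for (a) and $O(m^8\sqrt\delta)$ for (b). We assume $\delta<1$ and drop the subscript $T$ from $W,\alpha,\beta,\gamma,E,H$.

**Step 2: three estimates.** For $1\le i\le s+1$ let $z_i=x_iy_i\cdots x_sy_s$, so $z_i=g_1$ at the chosen cut. Let $\nu_i$ be the law of this product when $x_i,\dots,x_s$ are redrawn uniformly subject only to $X\in\mathcal A_{T+\sigma}$. Then $\nu_i$ is proportional to $a_{T+\sigma}$. Put $\lambda_i=\ln\nu_i(z_i)$. Note that $\lambda_i$ is a function of $(W,y_i,z_i)$, while $\lambda_{i+1}$ is a function of $(W,x_i,z_{i+1})$.

By the chain rule, the law of $X_{\le s}$ given $(X_{>s},Y)$ has expected Kullback–Leibler divergence at most $\kappa$ from the uniform law on the completions of $X_{>s}$ in $\mathcal A_T$. Conditioning also on $z_1$ adds at most $\ln m!$. The divergence only decreases if we shrink the reference set to the completions in $\mathcal A_{T+\sigma}$, or further to those that also give the same $z_1$.

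Given $X_{<i}$, these three reference laws induce laws $\alpha,\alpha',\alpha''$ for coordinate $i$. Let $\xi$ be the actual law of $x_i$ given $(i,X_{<i},X_{>s},Y,z_1)$. Expanding the divergences along $x_1,\dots,x_s$ and applying Pinsker's inequality gives
$$\mathbb E\,\mathrm{TV}(\xi,\alpha),\quad\mathbb E\,\mathrm{TV}(\xi,\alpha'),\quad\mathbb E\,\mathrm{TV}(\xi,\alpha'')\ \le\ \delta. \tag{3}$$
Similarly, let $\xi^*$ be the law of $y_i$ given $(i,X,y_{i+1},\dots,y_s)$. Expanding along $y_s,\dots,y_1$, given $X$, yields
$$\mathbb E\,\mathrm{TV}(\xi^*,\beta)\le\delta. \tag{4}$$
By convexity, $y_i$ given $W$ is on average within $\delta$ of $\beta$, and $x_i$ given $(W,y_i)$ is on average within $\delta$ of $\alpha$. This proves (a).

Bayes' rule gives $\alpha''(x_i)/\alpha'(x_i)=e^{\lambda_{i+1}-\lambda_i}$. Since $\min(1,|\ln u|)\le2|u-1|$, any law $\mu$ satisfies $\mathbb E_{x\sim\xi}\Delta(\xi(x),\mu(x))\le4\,\mathrm{TV}(\xi,\mu)$. Hence (3) implies
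$$\mathbb E\min(1,|\lambda_{i+1}-\lambda_i|)\le8\delta. \tag{5}$$

**Step 3: invariance.** Let $U$ be uniform on $[0,1]$ and independent of everything else. Given $W$, define two families of laws on $G\times\mathbb R$:

- $\Lambda_y$ is the law of $(z_i,\lambda_i+U)$ given $y_i=y$;
- $\Gamma_x$ is the law of $(z_{i+1},\lambda_{i+1}+U)$ given $x_i=x$.

The group $G$ acts on such laws by left multiplication of the first coordinate. Put $D(x,y)=\mathrm{TV}(xy\,\Gamma_x,\Lambda_y)$, with $D=1$ if either law is undefined.

By (3), the joint law of $(x_i,z_i)$ given $(W,y_i)$ is on average within $2\delta$ of the product of its marginals. So conditioning also on $x_i$ changes $\Lambda_{y_i}$ by at most $2\delta$ on average. By (4), conditioning also on $y_i$ changes $\Gamma_{x_i}$ by at most $2\delta$ on average. Since $z_i=x_iy_iz_{i+1}$, estimate (5) now gives $\mathbb E D(x_i,y_i)\le12\delta$.

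Replacing the law of $(x_i,y_i)$ by $\gamma$ costs another $2\delta$. Thus $Z=\{(x,y):D(x,y)>\sqrt\delta\}$ satisfies $\mathbb E\gamma(Z)\le14\sqrt\delta$. By (2) and (4), except with probability $O(m^4\sqrt\delta)$,
$$\Sigma(E\setminus Z,y_i)=\Sigma(E,y_i).$$
Fix $W$ and $y=y_i$ for which this holds.

If $(x,y),(x,y')\notin Z$, then $(xy)(xy')^{-1}\Lambda_{y'}$ is within $2\sqrt\delta$ of $\Lambda_y$. Using this twice shows that every $w\in\Omega(E\setminus Z,y)$ moves $\Lambda_y$ by at most $4\sqrt\delta$. By Fact 1, every $h\in H$ is a product of at most $m^8$ such elements. Therefore
$$\mathrm{TV}(h\Lambda_y,\Lambda_y)\le\eta:=4m^8\sqrt\delta\qquad\text{for all }h\in H. \tag{6}$$

**Step 4: conclusion.** Let $\mu$ be the law of $g_1$ given $(W,y)$. The law $\Lambda_y$ is supported on pairs $(g,u)$ with $0\le u-\ln\nu_i(g)\le1$. The mass that $h\Lambda_y$ places outside this set is $\mathbb E_{g\sim\mu}\Delta(\nu_i(hg),\nu_i(g))$. Define
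$$\psi(g)=\mathbb E_{h\in H}\,\Delta(\nu_i(hg),\nu_i(g)).$$
Then (6) gives $\mathbb E_\mu\psi\le\eta$. It also shows that $\mu$ is within $\eta$ of its average $\bar\mu$ under left multiplication by $H$.

The group $g^{-1}Hg\cap K'$ is the same for all members of a coset $Hg$, and right multiplication by it permutes that coset. So the random map $g\mapsto gk$ preserves $\bar\mu$, and the law of $g_1k$ is within $2\eta$ of $\mu$. Since $g_1k\in Hg_1$, the triangle inequality gives
$$\mathbb E\,\Delta(\nu_i(g_1k),\nu_i(g_1))\le\mathbb E\psi(g_1k)+\mathbb E\psi(g_1)\le4\eta .$$
This proves (b). ∎

### 4.3 The Group at a Cut Is Large

The next lemma adapts a classical argument of Bochert (1889) from groups to sets, in the spirit of Helfgott and Seress (2014).

**Lemma 2.** *Let $\Omega\subseteq G$ be closed under inverses, with $|\Omega|\ge2^{-c}m!$. The 3-cycles that are products of at most $m^4$ elements of $\Omega$ generate a group of index at most $2^{7c+4}$.*

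*Proof.* Take the 3-cycles that are products of at most eight elements of $\Omega$, together with their conjugates under $\langle\Omega\rangle$. There are fewer than $m^3/3$ 3-cycles, so each conjugate is reached by a conjugating word of length below $m^3/3$. All of them therefore have length at most $m^4$. They generate a label group $\mathrm{Alt}(\mathcal P)$.

Let $q$ be the number of classes of $\mathcal P$. The group $\langle\Omega\rangle$ permutes these classes, so $|\Omega|\le q!\,2^q\,|\mathrm{Alt}(\mathcal P)|$. The index is thus at most $2^cq!\,2^q$, and it remains to bound $q$.

Choose a set $J$ containing one point of each class. Call $I\subseteq J$ *free* if it contains the support of no nonidentity element of $\Omega^2$. For free $I$, the elements of $\Omega$ lie in distinct cosets of $\mathrm{Sym}(I)$, so $|I|!\le2^c$.

Let $I$ be a maximal free set. We claim that $J\setminus I$ is also free. Otherwise it supports a nonidentity $g\in\Omega^2$. Pick a point $v$ moved by $g$. By maximality, $I\cup\{v\}$ supports a nonidentity $h\in\Omega^2$, which must move $v$. The supports of $g$ and $h$ meet only in $v$, so their commutator is a 3-cycle. It has length at most eight and is supported in $J$, so it joins three different classes, a contradiction.

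It follows that $q!\le2^q\,|I|!\,|J\setminus I|!\le2^{q+2c}$. Since $2^{u}\le2\,u!$ for every $u\ge0$, also $2^q\le2^{2c+2}$. The index is at most $2^{7c+4}$. ∎

**Lemma 3.** *For $0<\theta<1$, with probability at least $1-6\theta-O(1/m)$ in the real experiment,*
$$\log[G:H_N]=O\big((C/r+1)/\theta\big).$$

*Proof.* Both $E_{t-1}$ and $E_t$ are determined by $W_t$, and $0\le\phi_E\le2m^4$. Lemma 1(a) and the choice of $E_t$ give
$$\mathbb E\phi_{E_t}(x_i,y_i)\le\mathbb E\phi_{E_{t-1}}(x_i,y_i)+O(m^5/\sqrt r).$$
Since $\phi_{E_{-1}}\le m^3$, summing over $t$ shows that $\Pr[(x_i,y_i)\notin E_N]=O(1/m)$.

Put $c=(C/s+1)/\theta$. Call $x$ *heavy* if $\alpha_N(x)>2^c/m!$. The heavy elements have density at most $2^{-c}$ and are determined by $(M_N,i,X_{<i},X_{>s})$. As $X$ is uniform, data processing and the chain rule give
$$c\Pr[x_i\text{ is heavy}]-1\le I(x_i;M_N\mid i,X_{<i},X_{>s})\le C/s .$$
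So $x_i$ is heavy with probability at most $\theta$. The same holds for $y_i$, with heaviness defined by $\beta_N$.

Given $W_N$, draw independently $x,x'\sim\alpha_N$ and $y,y'\sim\beta_N$. Call the draw *good* if all four pairs in $\{x,x'\}\times\{y,y'\}$ lie in $E_N$ and none of $x,x',y'$ is heavy. By Lemma 1(a), the draw is good except with probability $3\theta+O(1/m)$. By Markov's inequality, except with probability $6\theta+O(1/m)$ over $(W_N,y)$, it is good with conditional probability at least $1/2$. Lemma 1(a) transfers this statement to $y=y_i$.

For such $(W_N,y_i)$, the good triples $(x,x',y')$ have density at least $2^{-3c-1}$ in $G^3$. For a uniform triple,
$$(xy)(xy')^{-1}(x'y')(x'y)^{-1}=vzv^{-1}z^{-1},\qquad v=xyy'^{-1}x^{-1},\quad z=x'x^{-1},$$
and $v,z$ are independent and uniform. Fact 2 gives $|\Omega(E_N,y_i)|\ge m!\,2^{-6c-2}/\zeta$. Lemma 2 finishes the proof. ∎

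The mirror images of Lemmas 1 and 3 hold for $b_t$ and $H'_t$. In the mirror image of Lemma 1(b), $k$ is uniform in $g_2H'_Tg_2^{-1}\cap K'$ and multiplies $g_2$ on the left.

### 4.4 Proof of Theorem 1

**From SSMs to protocols.** In each CoT step, Alice runs the model on the thoughts and her tables, and sends the $Ldp$ state bits. Bob continues through his tables and sends the state back. Both then process the question token and obtain the new thought, using public coins for any sampling. The total is $2RLdp$ bits.

**From label algorithms to protocols.** To answer a forward query with group $H$, the players announce $Hx_1$, $Hx_1y_1$, $Hx_1y_1x_2,\dots$ in turn. They already know the corresponding cosets of the previous group $H_{\rm old}$. For a proper refinement, each announcement therefore takes $\lceil\log[H_{\rm old}:H]\rceil\le2\log[H_{\rm old}:H]$ bits. Backward queries are symmetric. The costs telescope to at most $4r\,\mathsf Q_\rho(F)$.

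**From protocols to label algorithms.** First fix the public coins at random. For a view $V_t$ and a factorization $\hat\pi=g_1g_2$, put
$$K_t=g_1^{-1}H_tg_1\cap g_2H'_tg_2^{-1},\qquad\text{so that}\qquad g_1K_tg_2=H_t\hat\pi\cap\hat\pi H'_t .$$

The algorithm stores a view and one of the two factors. The other factor is defined by $g_1g_2=\hat\pi$ and is not known to it. It starts by sampling $V_0$ and a uniform $g_1$. For $t=0,\dots,N-1$ it does the following.

1. Learn $H_t\hat\pi$ and $\hat\pi H_t'$ by querying $\pi$ with the label groups $g_0H_tg_0^{-1}$ and $g_3^{-1}H_t'g_3$. With the stored factor, the answers determine $g_1K_t$ and $K_tg_2$.
2. Draw independent uniform $u_1\in g_1K_t$ and $u_2\in K_tg_2$.
3. Draw the next phase as if the two factors were $u_1,u_2$. Each extension of the transcript has probability $a_{t+1}(u_1)b_{t+1}(u_2)/(a_t(u_1)b_t(u_2))$. Give up if the denominator is zero.
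4. If $H'_{t+1}\ne H'_t$, store $g_2:=u_2$. Otherwise store $g_1:=u_1$.

For fixed $\pi$, this is a Markov chain on triples $(V_t,g_1,g_2)$ that starts in the real law (1). Let $\varepsilon_t$ be the distance between the real law at time $t+1$ and the result of applying one step to the real law at time $t$. The final distance from the real law is at most $\sum_t\varepsilon_t$.

Fix a target $(V_{t+1},g_1,g_2)$ of positive real probability, and suppose first that $H'_{t+1}\ne H'_t$. For any $k,k'\in K_t$, the step can reach the target by starting at the factorization $(g_1k,k^{-1}g_2)$ and drawing $(u_1,u_2)=(g_1k',g_2)$. That factorization has the same group $K_t$, so this draw has probability $|K_t|^{-2}$. By (1), the probability of reaching the target, divided by its real probability, is at least
$$\mathbb E_{k,k'\in K_t}\left[\frac{a_t(g_1k)}{a_t(g_1k')}\cdot\frac{b_t(k^{-1}g_2)}{b_t(g_2)}\cdot\frac{a_{t+1}(g_1k')}{a_{t+1}(g_1)}\right]. \tag{7}$$
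Terms with zero denominator count as zero. If $H'_{t+1}=H'_t$, we use the draw $(g_1,k'g_2)$ and obtain the lower bound
$$\mathbb E_{k,k'\in K_t}\left[\frac{a_t(g_1k)}{a_t(g_1)}\cdot\frac{b_t(k^{-1}g_2)}{b_t(k'g_2)}\cdot\frac{b_{t+1}(k'g_2)}{b_{t+1}(g_2)}\right]. \tag{8}$$

Total variation distance is the real expectation of the positive part of one minus the probability ratio. Each product in (7) and (8) contains four values with a shifted argument. Its shortfall from 1 is at most the sum of their four $\Delta$-distances from the unshifted values. We bound these with Lemma 1(b).

- **Values of $a_t$ and $b_t$.** For $a_t$, fix $j$ and take $\sigma=0$, $T=t$ and $K'=g_2H'_tg_2^{-1}$, which does not depend on $i$. The mirror image handles $b_t$.
- **The value of $b_{t+1}$ in (8).** Here $H'_{t+1}=H'_t$. Fix $i$ and use the mirror image with $\sigma=0$, $T=t+1$ and $K'=g_1^{-1}H_tg_1$.
- **The value of $a_{t+1}$ in (7).** This occurs only when $H'$ shrinks, which happens at most $\log m!\le m^2$ times. Fix $j$. For each $e\le m^2$, let $T$ be the time just before the $e$-th change, or $0$ if there is none. This time does not depend on $i$. Use $\sigma=1$ and $K'=g_2H'_Tg_2^{-1}$.

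Since $N=m^{50}$, $r\ge m^{250}$ and $\ell\le rm^{-48}+1$, we get
$$\sum_t\varepsilon_t=O\Big(Nm^8\Big(\frac{m^2}{r}\Big)^{1/4}+m^{10}\Big(\frac{\ell+m^2}{r}\Big)^{1/4}\Big)=O(m^{-2}).$$

The algorithm outputs the answer given by the simulated transcript. It gives up if a query would exceed the bound of Lemma 3 with $\theta=\varepsilon/20$. Its cost is then $O((C/r+1)/\varepsilon)$. Averaged over the public coins, its error on each $\pi$ is at most $\rho+12\theta+O(1/m)\le\rho+\varepsilon$. ∎

## 5 Following Pointers Is Nearly Optimal for Every Task

The familiar chain of thought picks a point and follows it through the tables, one hop at a time. Let $\mathsf P_\rho(F)\le m$ be the least number of evaluations of $\pi$ or $\pi^{-1}$ with which a randomized algorithm solves $F$ with error $\rho$. The algorithm receives the sign of $\pi$ for free, since the players can compute it with two bits.

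**Theorem 2.** *For every task $F$ with $P=\mathsf P_\rho(F)\ge1$,*
$$\tfrac14P\log(2m/P)\le\mathsf Q_\rho(F)\le P\log m+2 .$$
*Consequently, let $F$ be a possibly partial function, let $\rho=1/3$, let $m$ be sufficiently large, and let $r\ge m^{250}$ be even. Every SSM that solves $F$ satisfies*
$$RLdp=\Omega\big(rP\log(2m/P)\big).$$
*If $P\le m^{0.99}$, then $\mathsf C_{1/3}(F,r)=\Theta(rP\log m)$.*

*Proof.* For the upper bound, give each evaluated point a label of its own.

For the lower bound, take a label algorithm of cost $Q$. If $Q\ge m/2$, the claim follows from $P\log(2m/P)\le2m$. Suppose that $Q<m/2$. Then every queried partition has a class with more than $m/2$ points. Otherwise some union of classes would have between $m/3$ and $2m/3$ points, and the index would be at least $2^{m/2}$.

In each direction these large classes are nested. We answer a query by evaluating the points outside the large class and recovering the remaining parity from the sign of $\pi$. Let $u\le m/2$ be the largest number of points ever outside such a class. Then $P\le2u$ and $\binom mu\le2^Q$. With $v=\lceil P/2\rceil\le u$,
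$$Q\ge\log\binom mv\ge v\log(m/v)\ge\tfrac14P\log(2m/P).$$

For the last assertions, reduce the protocol's error to $1/6$ by a constant number of repetitions and apply Theorem 1 with $\varepsilon=1/6$. The additive constant is absorbed because $P\log(2m/P)\ge\log m$. ∎

An SSM therefore needs, up to a constant, at least as many CoT steps as the best pointer-following strategy makes hops, divided by its number of state bits.

The logarithmic gap is real. Testing whether $\pi$ is the identity needs $\Omega(m)$ pointers, because $\pi$ may be a random 3-cycle. Two random binary labelings solve the task at cost $O(m)$. Its communication complexity is thus $\Theta(rm)$. The next task lies at the other end of the gap.

## 6 Iterated Composition Needs Linearly Many Thought Steps

In *$k$-iterated function composition*, the prompt lists the table of $f:[n]\to[n]$ in order and asks for $f^{(k)}(x)$.

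**Theorem 3.** *For $k\le n/2$, an SSM that solves $k$-iterated function composition with error $1/3$ needs $R=\Omega(k\log k/(Ldp))$ CoT steps. For $k=\lfloor n/2\rfloor$, the least possible value of $RLdp$ is $\Theta(n\log n)$.*

By Theorem 1, it is enough to argue about label algorithms.

**Lemma 4.** *For $u=\lfloor m/4\rfloor$, computing $\pi^u(1)$ with error $10^{-3}$ requires label cost $\Omega(m\log m)$.*

*Proof.* Fix the coins of an algorithm of cost $Q$ and let $\pi$ be uniform. The inputs that give the same run form the coset $(H\cap\pi H'\pi^{-1})\pi$. Let $\mathcal P$ be the common refinement of the partitions of $H$ and $\pi H'\pi^{-1}$, and let $q$ be its number of classes. The intersection of these groups has index at most $2^Q$, preserves each class, and contains every 3-cycle inside a class. Hence $q!\le2^Q$. If $Q\le cm\log m$ for a small constant $c$, then $q\le m/1000$ for large $m$.

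Pick a uniform point, and two more independent uniform points from its class. Let $h$ be a 3-cycle on them if they are distinct, and the identity otherwise. Given the run, each of $\pi$, $h\pi$ and $h^{-1}\pi$ is uniform on the same coset.

Write $v_e=\pi^e(1)$. With probability at least $1/2$, the cycle through $1$ is longer than $2u$. For such $\pi$, convexity shows that the three points are distinct and lie in $\{v_0,\dots,v_{u-1}\}$ with probability at least $(u/m)^3-3q/m\ge0.012$.

In that case, let $v_a$ and $v_b$ be the first and last of them along the path. One of $h\pi$ and $h^{-1}\pi$ jumps from $v_a$ to $v_{b+1}$. Its answer is $v_{u+b-a}\ne v_u$, so the algorithm is wrong on one of the three inputs. Its error is therefore at least $\frac13\cdot\frac12\cdot0.012>10^{-3}$. ∎

*Proof of Theorem 3.* We may assume that $k$ is large. Put $m=\lfloor k^{1/300}\rfloor$, and let $r$ be the largest even integer with $2rm\le k$. Then $r\ge m^{250}$.

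Arrange $2r$ copies of $[m]$ in a ring, and let $f$ map each copy to the next by $x_1,y_1,\dots,x_r,y_r$. After $2ru$ steps, point $1$ of the first copy reaches $\pi^u(1)$. Attach a fixed path of length $k-2ru$ leading to that starting point, and let $x$ be the beginning of the path. This uses at most $2k\le n$ points, and $f$ fixes the rest.

Number the points so that Alice's copies come first. The SSM then gives a protocol for $\pi^u(1)$ with $2RLdp$ bits. After constant error reduction, Theorem 1 and Lemma 4 give
$$RLdp=\Omega(rm\log m)=\Omega(k\log k).$$

For the upper bound, take two layers with $d=O(1)$ and $p=O(\log n)$. The first step copies $x$ into a thought. In each later step, the first layer remembers the latest thought $v$, and the second stores $f(v)$ when that table entry passes. The answer appears after $k+1$ steps. ∎

## 7 Related Work

**Limitations in Function Composition.** Peng et al. (2024) introduced the use of pointer chasing for CoT lower bounds, and Zubić et al. (2025) adapted it to SSMs. Our reduction from models to protocols follows theirs. Zubić et al. (2026) prove depth lower bounds for multi-layer SSMs and compare thoughts placed during and after the input. Barceló et al. (2025) characterize CoT length for one-layer hard-attention Transformers by decision-tree rank.

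**Pointer Chasing.** Yehudayoff (2020) and Mao et al. (2025) give lower bounds for protocols with few rounds. With unlimited interaction, Fischer et al. (2025) prove $\Omega(k\log(n/k))$ for constant error and $\Omega(k\log\log k)$ for zero error, the latter using Raz and Spieker (1995). Their constant-error bound is $\Omega(n)$ when $k=\Theta(n)$. For the related connectivity problem, Zhang (2026) proves an $\Omega(n\log n)$ nondeterministic bound and a constant-error bound that weakens as the number of rounds grows.

**Interleaved Products.** The closest earlier results on our communication problem are those of Gowers and Viola (2019), Shalev (2016), and Derksen and Viola (2023). For alternating groups, they show that a small multiple of $r\log m$ bits reveals almost nothing about the product. Theorem 1 describes what can be learned across the whole range above this threshold, up to the trivial $O(rm\log m)$.

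**Lifting Theorems.** Göös et al. (2017) and Chattopadhyay et al. (2021) simulate randomized protocols by decision trees when each input bit is encoded by its own gadget. Our goal of sampling the transcript on a random encoding comes from that work. A product of permutations has no such separate coordinates: which entries matter depends on the rest of the chain. Li et al. (2014) prove a result in a similar spirit for additive streams. Revealing a prefix of one player's input and a suffix of the other's is a standard device from direct-sum and XOR lemmas (Barak et al., 2013; Yu, 2022).

## 8 Conclusion

For long chains of bijections, carrying labels through the chain is an optimal communication strategy for every task. CoT lower bounds can therefore be proved by elementary arguments about one unknown permutation. These bounds are, up to constants and an additive $O(r)$, the strongest that two-party communication across the middle of the prompt can give.

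Three limitations remain. We have not optimized the exponent in $r\ge m^{250}$, so the results are asymptotic. The characterization is tight for communication, but we have exhibited a matching SSM only for iterated composition. Finally, our lower bounds apply to arbitrary functions by restriction to bijections, while a matching characterization for noninvertible functions is open.
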